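\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\Had}{\operatorname{Had}}
\newcommand{\Base}{\mathrm{Base}}
\newcommand{\Glue}{\mathrm{Glue}}
\newcommand{\Yes}{\mathrm{Yes}}
\newcommand{\No}{\mathrm{No}}
\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}

\title{The Price of Logical Laws: An Ideal Differentiable Logic\\ for Finite Positive Specifications Exists iff $\NP=\RP$}
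\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentiable logic (DL) translates specifications into loss functions. It has been asked whether one DL can combine the desirable logical and geometric properties. This paper answers a quantitative form of the question for specifications built from $n$ comparisons by conjunction, disjunction, finite quantifiers and let bindings. The translation need not be compositional. We call it \emph{ideal} if it is sound and complete up to a fixed margin, respects entailment, is shadow-lifting, can be evaluated in randomised polynomial time, and has the optimal smoothness constant $O(\log n)$ in the maximum norm. We prove that an ideal DL exists if and only if $\NP=\RP$. Random perturbation attains all the other requirements with smoothness constant $O(\sqrt n\log n)$, and lowering the exponent $1/2$ already implies $\NP=\RP$. For let-free specifications of size $N$ and sufficiently large fixed alternation depth $d$, the best constant is $(\log N)^{\Theta(d)}$, assuming the randomised exponential time hypothesis. Here the costly law is distributivity: invariance under the lattice laws alone is attainable with constant $O(\log N)$.
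\end{abstract}

\section{Introduction}

Property-driven training turns a logical specification into a loss function, so that gradient descent pushes a neural network towards satisfying it. The translation is called a \emph{differentiable logic} (DL), and many have been proposed~\cite{dl2,krieken,varnai}. \'Slusarz et al.~\cite{ldl} placed them in a common language, LDL, and compared their logical properties (such as soundness, associativity and idempotence) with their geometric ones (such as smoothness and shadow-lifting). No DL in their comparison has both groups of properties. They asked whether a DL with an optimal combination can be formulated.

As a motivating example, let $p_1,p_2,p_3$ be comparisons between outputs of a network. A verifier does not distinguish
\[
p_1\wedge(p_2\vee p_3)\qquad\text{from}\qquad(p_1\wedge p_2)\vee(p_1\wedge p_3),
\]
and a user may expect that training does not either. The G\"odel DL, which uses $\min$ and $\max$, meets this expectation. However, it is not differentiable, and it sends gradient to one comparison at a time. The log-sum-exp connectives of Quantitative Linear Logic (QLL)~\cite{qll,flinkow} repair both defects, but give the two formulae different losses. Three problems stand in the way of deciding whether such a conflict is necessary.

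The first problem is that \emph{the known obstruction concerns individual connectives}. It says that one operation on the reals cannot be idempotent, associative and shadow-lifting~\cite{varnai,affeldt}. But a compiler sees the whole specification, and is free to simplify it, sample from it, or solve an optimisation problem built from it.

The second problem is that \emph{smoothness is a matter of degree}. Averaging the G\"odel value over a little noise makes it smooth and keeps all its equivalences. What governs the step size of gradient descent is how fast the gradient can change, at a given accuracy. We call this quantity \emph{curvature}.

The third problem is that \emph{the cost of evaluating the loss is absent from the comparison}. It turns out to be the deciding factor.

In this paper we allow arbitrary translations, and measure both curvature and cost. We work with the fragment of LDL generated from $n$ comparisons by $\wedge$, $\vee$, finite quantifiers and let bindings. Losses must be sound and complete up to a fixed margin (Section~\ref{sec:syntax}). The results are as follows.
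\begin{enumerate}
\item If cost is ignored, there is no conflict. One loss respects entailment, is shadow-lifting, and has the optimal curvature $O(\log n)$ (Section~\ref{sec:semantics}).
\item A loss with these properties can be evaluated in randomised polynomial time if and only if $\NP=\RP$. Unless $\NP=\RP$, no efficient loss that treats equivalent specifications alike has curvature $O(n^{1/2-\gamma})$, for any $\gamma>0$ (Theorem~\ref{th:main}). Adding noise achieves $O(\sqrt n\log n)$.
\item On let-free specifications of size $N$ and fixed alternation depth $d$, adding noise achieves $O(\log^{2d}N)$. Under the randomised exponential time hypothesis, the exponent must grow linearly with $d$ (Theorem~\ref{th:alt}). If only the lattice laws are required, without distributivity, then $O(\log N)$ is attainable at every depth (Lemma~\ref{lem:lattice}).
\end{enumerate}
The lower bounds apply to every language that contains this fragment. They do not follow from the hardness of testing equivalence, since the noisy G\"odel loss respects equivalence without testing it.

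\section{Background}

Throughout, $\|\cdot\|$ is the maximum norm, $\log$ is the natural logarithm, and $[m]=\{1,\dots,m\}$. Square brackets around a statement denote its truth value.

\subsection{Curvature}

\begin{definition}[Curvature]
A differentiable function $F:\R^n\to\R$ has \emph{curvature at most $L$} if, for all $\x$ and $\h$,
\[
|F(\x+\h)-F(\x)-\langle\nabla F(\x),\h\rangle|\le \tfrac L2\|\h\|^2 .
\]
\end{definition}
This is the inequality behind the usual step size $1/L$. We use the maximum norm because one update of a network's weights can move all comparisons at once.

\subsection{Complexity Assumptions and Standard Results}

Recall that $\NP=\RP$ holds exactly when 3-SAT has a bounded-error randomised polynomial-time algorithm. We use the \emph{randomised exponential time hypothesis} (rETH, cf.~\cite{eth}) in the following form: no bounded-error algorithm solves 3-SAT on $k$ variables in time $2^{o(k)}$. We also rely on these published results.

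\begin{description}
\item[(F1)] Adding random parity constraints to a satisfiable formula on $k$ variables leaves exactly one solution with probability $\Omega(1/k)$~\cite{vv}.
\item[(F2)] A convex function given by an oracle can be approximately minimised over a convex body given by a membership oracle and by inner and outer balls. The time is polynomial in the input length and the number of bits of accuracy~\cite[Theorem 4.3.13]{gls}.
\item[(F3)] If $f$ has an unbounded fan-in Boolean circuit of size $N$ and depth $d$, its Fourier coefficients satisfy $\sum_{|S|=j}|\hat f(S)|=O_d(\log^{j(d-1)}N)$ for $j=1,2$~\cite{tal}.
\item[(F4)] Every lattice term has a shortest term equal to it in all lattices. This \emph{canonical form} is unique up to associativity and commutativity, and is computable in polynomial time~\cite[Chapters I and XI]{fjn}.
\item[(F5)] Sorting bits has uniform positive circuits of polynomial size and logarithmic depth~\cite{aks}. Iterated multiplication in the field of order $2^m$, for $m=2\cdot3^l$, has uniform Boolean circuits of polynomial size and logarithmic depth~\cite{hv}.
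\end{description}

\section{Syntax and Requirements}
\label{sec:syntax}

Fix $n\ge2$ atoms. Atom $i$ stands for a comparison $e_i>e_i'$ between real expressions, and $x_i$ is the value of $e_i-e_i'$.

\begin{definition}[Specification]
A \emph{specification} is built from the atoms by $\wedge$, $\vee$, finite quantifiers and let bindings of Boolean expressions. After expanding the quantifiers it is a \emph{positive circuit}, that is, a circuit of $\wedge$ and $\vee$ gates of any arity. It is a tree if the specification is let-free. Its \emph{size} $N$ is $n$ plus the number of wires. Its \emph{alternation depth} is its depth after adjacent gates of the same kind are merged.
\end{definition}

Negations can be pushed into the comparisons, as in DL2~\cite{dl2}, and the results treated as further atoms. We write $\varphi\vdash\psi$ for entailment with uninterpreted atoms. On this fragment it coincides with provability in Gentzen's LJ, the reference calculus of~\cite{ldl}. Mutual entailment, written $\varphi\equiv\psi$, is equality modulo the laws of distributive lattices.

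Truth assignments are vectors $b\in\{\pm1\}^n$, with $+1$ for true. Let $b^\tau(\x)$ make atom $i$ true exactly when $x_i>\tau$. The \emph{G\"odel value} $G_\varphi(\x)$ is obtained by reading $\wedge$ as $\min$ and $\vee$ as $\max$. It is $1$-Lipschitz, and by induction
\begin{equation}\label{eq:level}
G_\varphi(\x)>\tau\iff\varphi\text{ is true at }b^\tau(\x).
\end{equation}
Thus $G_\varphi(\x)$ is the margin by which $\varphi$ holds.

\begin{definition}[Semantics]
A \emph{semantics} assigns a function $F_\varphi:\R^n\to\R$ to every specification $\varphi$ on $n$ atoms. The loss is $-F_\varphi$. The semantics is:
\begin{itemize}
\item \emph{adequate} if $G_\varphi(\x)\le0$ implies $F_\varphi(\x)\le0$ (soundness), $G_\varphi(\x)>2$ implies $F_\varphi(\x)\ge1$ (completeness up to a margin), and $|F_\varphi(\x)|\le1+\|\x\|$;
\item \emph{tight} if $G_\varphi-1\le F_\varphi\le G_\varphi$;
\item \emph{invariant} if $\varphi\equiv\psi$ implies $F_\varphi=F_\psi$;
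\item \emph{entailment-preserving} if $\varphi\vdash\psi$ implies $F_\varphi\le F_\psi$;
\item \emph{shadow-lifting} if $\partial_iF_\varphi>0$ everywhere whenever the truth of $\varphi$ depends on atom $i$;
\item \emph{tractable} if a randomised algorithm computes $F_\varphi(\x)$ within $\eta$ with probability $2/3$, in time polynomial in $N$, $1/\eta$, $\|\x\|$ and the length of the rational vector $\x$.
\end{itemize}
It is \emph{ideal} if it is tight, entailment-preserving, shadow-lifting and tractable, and has curvature $O(\log n)$.
\end{definition}

Tightness implies adequacy, and preserving entailment implies invariance. Our constructions have the stronger properties, while our lower bounds assume only the weaker ones. Invariance includes the idempotence, commutativity, associativity and finite quantifier commutativity of~\cite{ldl}. We omit scale invariance, since a positively homogeneous function that is differentiable at $0$ is linear. The unit margin is only a normalisation: $\varepsilon F(\x/\varepsilon)$ has margin $\varepsilon$ and curvature $L/\varepsilon$.

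\begin{example}[Logarithmic curvature is necessary, cf.~\cite{epasto,grimmer}]
Let $\varphi$ be the disjunction of $2^m$ atoms, and let $F_\varphi$ be adequate with curvature at most $L$. Start at $\x=0$ with all atoms active. Split the active atoms into halves, toss a coin to choose one half, raise it by $3/m$ and lower the other by $3/m$. Keep the raised half active and repeat. After $m$ steps $G_\varphi=3$, so $F_\varphi$ has gained at least $1$. Each step has mean zero, so the expected gain is at most $m\cdot\frac L2(3/m)^2$. Hence $L\ge2m/9$.
\end{example}

\section{Loss Function Semantics}
\label{sec:semantics}

\subsection{The resistance semantics has logarithmic curvature}

Let $K_\varphi\subseteq[0,1]^n$ be the convex hull of the indicator vectors of the assignments satisfying $\varphi$. Define
\[
R_\varphi(\x)=\min_{u\in K_\varphi}\sum_ie^{-x_i}u_i^2,\qquad E_\varphi(\x)=-\log R_\varphi(\x).
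\]
This is the extremal length, or generalised effective resistance, of the family of satisfying assignments~\cite{duffin,albin}, when atom $i$ has resistance $e^{-x_i}$.

\begin{lemma}[Resistance semantics]\label{lem:res}
We have $|E_\varphi-G_\varphi|\le\log n$, and $E_\varphi$ has non-negative gradient and curvature at most $1$. For $\theta=1/(2\log n)$, the semantics $F^{\rm res}_\varphi(\x)=\theta E_\varphi(\x/\theta)-\frac12$ is tight and entailment-preserving, with curvature at most $2\log n$. It is tractable if $\NP=\RP$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:res}.\end{proof}

\subsection{The perturbed semantics is tractable}

Next we apply randomised smoothing~\cite{duchi} to the G\"odel value, as in the G\"odel Trick of Daniele and van Krieken~\cite{trick}. Let $\xi$ have independent standard logistic coordinates, let $\theta=1/(2\log(2n)+2)$, and put
\[
F^{\rm pert}_\varphi(\x)=\E\,G_\varphi(\x+\theta\xi)-\tfrac12 .
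\]

\begin{lemma}[Perturbed semantics]\label{lem:pert}
$F^{\rm pert}$ is tight, entailment-preserving, shadow-lifting and tractable. Its curvature is $O(\sqrt n\log n)$. On specifications of alternation depth at most $d$ it is also $O_d(\log^{2d}N)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:pert}.\end{proof}

By the two lemmas, the mixture
\begin{equation}\label{eq:mix}
F^{\rm mix}=(1-n^{-1/2})F^{\rm res}+n^{-1/2}F^{\rm pert}
\end{equation}
is tight, entailment-preserving and shadow-lifting, and has curvature $O(\log n)$.

\subsection{The lattice laws are cheap}

Let $E^{\rm lse}_\varphi$ interpret $\vee$ by $\log(e^a+e^{a'})$ and $\wedge$ by $-\log(e^{-a}+e^{-a'})$. These are the additive connectives of QLL on a logarithmic scale. If $\varphi$ unfolds to a tree with $m\ge2$ leaves, put $F^{\rm lse}_\varphi(\x)=\theta E^{\rm lse}_\varphi(\x/\theta)-\frac12$ with $\theta=1/(2\log m)$. For a single leaf use $\theta=1$. For let-free $\varphi$, let $F^{\rm can}_\varphi$ be $F^{\rm lse}$ of the canonical form of $\varphi$.

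\begin{lemma}[Log-sum-exp]\label{lem:lattice}
$F^{\rm lse}$ is tight, shadow-lifting and tractable, with curvature at most $2\log m$. On let-free specifications, $F^{\rm can}$ has the same three properties, has curvature at most $2\log N$, and respects every lattice identity.
\end{lemma}
\begin{proof}
Suppose first that no atom is repeated. Conjunction takes the product of the polytopes, so it gives $R=R_1+R_2$. For a disjunction, every point of the polytope dominates a point $(cu_1,(1-c)u_2)$ of the polytope, with $u_i\in K_{\varphi_i}$ and $c\in[0,1]$. So $R=\min_c(c^2R_1+(1-c)^2R_2)=(R_1^{-1}+R_2^{-1})^{-1}$. Hence $E^{\rm lse}_\varphi=E_\varphi$, and Lemma~\ref{lem:res} applies with $m$ atoms. Repeating coordinates does not increase the maximum norm, so its bounds hold in general.

Both connectives have positive partial derivatives and are $1$-Lipschitz. This gives shadow-lifting, and tractability by evaluating gate by gate. They are also associative and commutative, so the claims about $F^{\rm can}$ follow from (F4).
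\end{proof}

\section{The Price of Invariance}
\label{sec:hard}

We now use an invariant semantics of small curvature to decide whether a Boolean formula $\chi$ is satisfiable. For each $t<M$ we construct three specifications, and evaluate them at points that can be coupled to be nearly collinear and equally spaced. If $\chi$ has a unique solution, the three specifications are equivalent. The values then form a second difference of a single function, of order $L/M^2$ up to factors polynomial in the size of $\chi$. If $\chi$ is unsatisfiable, the outer specifications of step $t$ are equivalent to the middle specification of step $t+1$. The $M$ differences then telescope to a constant. The two cases can be told apart when $L$ is sufficiently smaller than $M$, and little more than $M^2$ atoms are needed.

\subsection{One specification with three views}

By (F1), it suffices to distinguish formulae with no solution from formulae with exactly one. Here $\chi$ is a 3-CNF with parity constraints, so it has $k$ variables, size $k^{O(1)}$ and binary depth $O(\log k)$. Adding variables forced to be false, we assume $k=A^H$ for integers $A\ge2$ and $H\ge1$ chosen later. Let $s$ be $k+1$ times the number of nodes of the complete $A$-ary tree with $k$ leaves. Thus $s=\Theta(k^2)$. Fix an integer $\kappa\ge8$, take $k$ large, and set
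\[
M=s^\kappa,\qquad\delta=1/M,\qquad\lambda=2^{-9},\qquad W=\delta/32 .
\]
Let $q$ be the power of two in $[1024sM^2,2048sM^2)$. The atoms are pairs $(B,i)$ of a \emph{block} $B\in\Z_s^2$ and an index $i\in[q]$. So $n=s^2q=\Theta(s^{2\kappa+3})$.

There are three \emph{views} $\sigma\in\{-1,0,1\}$. Each partitions the blocks into $s$ \emph{lines}, the level sets of
\[
\ell_0(j,j')=j,\qquad\ell_1(j,j')=j',\qquad\ell_{-1}(j,j')=j+j'.
\]
Any two lines from different views share a block.

Fix an even table $\cs$ and an odd table $\sn$ on $\Z_M$, with values in $[-1,1]\cap\delta^2\Z$, within $\delta^2$ of $\cos(2\pi\delta a)$ and $\sin(2\pi\delta a)$ respectively. Taylor's theorem gives, for integers $|r|\le2$,
\begin{equation}\label{eq:trig}
\begin{gathered}
|\cs(a+1)-\cs(a)|\le7\delta,\qquad|\cs(a+1)+\cs(a-1)-2\cs(a)|\le44\delta^2,\\
|\sn(a)-\sn(a-r)-2\pi\delta r\cs(a)|\le100\delta^2 .
\end{gathered}
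\end{equation}
For a vector of angles $\beta\in\Z_M^n$ and $0\le t\le M$, define the following functions of $b\in\{\pm1\}^n$:
\begin{gather*}
\mu=\frac1q\sum_{B,i}b_{B,i},\qquad
P^\beta_B=\frac1q\sum_ib_{B,i}\cs(\beta_{B,i}),\qquad
Q^\beta_B=\frac1q\sum_ib_{B,i}\sn(\beta_{B,i}),\\
\omega^\beta_t=\frac{\lambda t}M\max\Bigl(0,\min_BP^\beta_B-\tfrac14\Bigr),\qquad
\Base^\beta_t=[\mu+\omega^\beta_t\ge\lambda/8].
\end{gather*}
We evaluate at the point $\x(\beta)$ with coordinates $s^3\cs(\beta_{B,i})$.

\begin{lemma}[Endpoints]\label{lem:ends}
For uniform $\beta$, with probability $1-e^{-\Omega(s)}$, $\Base^\beta_0$ is false at $b^0(\x(\beta))$ and $\Base^\beta_M$ is true at $b^2(\x(\beta))$.
\end{lemma}
\begin{proof}
For $\tau\in\{0,2\}$, the coordinates of $b=b^\tau(\x(\beta))$ are independent with mean $O(s^{-3})$. Hence $\E\mu=O(1/s)$. Also $\E P^\beta_B=2/\pi+o(1)$. By Hoeffding's inequality, $|\mu|<\lambda/8$ and $\min_BP^\beta_B\ge\frac12$, except with probability $s^2e^{-\Omega(q/s^2)}$. Now $\omega^\beta_0=0$, and on this event $\omega^\beta_M\ge\lambda/4$.
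\end{proof}

For $\alpha\in\Z_M^n$ and $t<M$, we glue three of these Boolean functions together. Write $\alpha+\sigma$ for the result of adding $\sigma$ to every angle, and put
\begin{gather*}
\omega^\sigma=\omega^{\alpha+\sigma}_{t+|\sigma|},\qquad
D^\sigma=\min_{j}\ \max_{B:\,\ell_\sigma(B)=j}|Q^{\alpha+\sigma}_B|,\\
\psi=\max_\sigma\Bigl(\omega^\sigma-\min\bigl(W,\max(0,D^\sigma/2-\delta/8)\bigr)\Bigr),\qquad
\Glue^\alpha_t=[\mu+\psi\ge\lambda/8].
\end{gather*}
The point $\x(\alpha+\sigma)$ does not reveal the signs of the angles. The quantity $D^\sigma$ measures how strongly an assignment is correlated with those signs.

\begin{lemma}[Gluing]\label{lem:glue}
For every $b$ and $\sigma$, we have $|\psi-\omega^\sigma|\le W$. If $D^\sigma\le\delta/4$, then $\psi=\omega^\sigma$.
\end{lemma}
\begin{proof}
By~\eqref{eq:trig}, $|\omega^\sigma-\omega^{\sigma'}|\le14\lambda\delta+\lambda\delta\le W$, which gives the first claim. Suppose $D^\sigma\le\delta/4$. The term of $\psi$ with index $\sigma$ is then $\omega^\sigma$. We show that the term with index $\sigma'\ne\sigma$ is no larger.

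\textbf{Case 1.} If $\omega^{\sigma'}=0$, that term is at most $0\le\omega^\sigma$.

\textbf{Case 2.} Otherwise $P^{\alpha+\sigma'}_B>\frac14$ for every block. By~\eqref{eq:trig},
\[
|Q^{\alpha+\sigma'}_B-Q^{\alpha+\sigma}_B|\ge\pi\delta/2-100\delta^2\ge\delta .
\]
Apply this to the block shared by a line attaining $D^\sigma$ and a line attaining $D^{\sigma'}$. We get $D^\sigma+D^{\sigma'}\ge\delta$, so $D^{\sigma'}\ge3\delta/4$. The term is therefore $\omega^{\sigma'}-W\le\omega^\sigma$.
\end{proof}

\subsection{Each view can be written without the solution}

We hide an encoding of the solution of $\chi$ in the signs of the angles. By Lemma~\ref{lem:glue}, any assignment on which $\Glue$ differs from $\Base$ is correlated with that encoding. A specification can therefore recover the solution from its own input, exactly when it needs it. The main difficulty is to do this without negation. Call a gate \emph{wide} if it has more than two inputs.

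\begin{lemma}[Writing the views]\label{lem:views}
After a random choice that fails with probability at most $2^{-q}$, one can construct from $\chi$, $t<M$, $\sigma$ and $\beta$, in time $n^{O(A^2)}$, a specification $\Phi^\beta_{t,\sigma}$ such that:
\begin{enumerate}
\item every path in it has $O(H)$ wide gates and $O(H\log n)$ other gates;
\item if $\chi$ is unsatisfiable, it computes $\Base^\beta_{t+|\sigma|}$;
\item if $\chi$ has exactly one solution, it computes $\Glue^\alpha_t$ for $\alpha=e^\sigma\beta-\sigma$, where $e^\sigma\in\{\pm1\}^n$ acts coordinatewise and does not depend on $t$ or $\beta$.
\end{enumerate}
The implicit constants do not depend on $\kappa$, $A$ or $H$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:views}.\end{proof}

\begin{lemma}[Second-difference test]\label{lem:test}
Let $F$ be adequate and invariant, with curvature at most $L\le s^{\kappa-7}$ on the specifications $\Phi^\beta_{t,\sigma}$. For uniform $\beta$, put
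\[
T_{t,\sigma}=\E\,F_{\Phi^\beta_{t,\sigma}}(\x(\beta)),\qquad
\Delta=\sum_{t=0}^{M-1}\Bigl(\frac{T_{t,1}+T_{t,-1}}2-T_{t,0}\Bigr).
\]
Then $\Delta\ge1-o(1)$ if $\chi$ is unsatisfiable, and $\Delta\le o(1)$ if $\chi$ has exactly one solution.
\end{lemma}
\begin{proof}
\textbf{Case 1.} Suppose $\chi$ is unsatisfiable. By invariance, $T_{t,\sigma}$ depends only on $t+|\sigma|$. So $\Delta=T_{M-1,1}-T_{0,0}$. Lemma~\ref{lem:ends}, equation~\eqref{eq:level} and adequacy give $T_{M-1,1}\ge1-o(1)$ and $T_{0,0}\le o(1)$. The exceptional event is negligible because the values are bounded by $1+s^3$.

\textbf{Case 2.} Suppose $\chi$ has exactly one solution. For each $\sigma$, the map $\beta\mapsto\alpha=e^\sigma\beta-\sigma$ is a bijection of $\Z_M^n$. Since $\cs$ is even, $\x(\beta)=\x(\alpha+\sigma)$. By invariance, all specifications computing $\Glue^\alpha_t$ receive the same function $f_{t,\alpha}$. Therefore
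\[
T_{t,\sigma}=\E_\alpha\,f_{t,\alpha}(\x(\alpha+\sigma)).
\]
Let $\h_\pm=\x(\alpha\pm1)-\x(\alpha)$. By~\eqref{eq:trig}, $\|\h_\pm\|\le7s^3\delta$ and $\|\h_++\h_-\|\le44s^3\delta^2$. Applying the curvature inequality to unit displacements, together with $|f_{t,\alpha}(\x)|\le1+\|\x\|$, gives $\|\nabla f_{t,\alpha}(\x(\alpha))\|_1\le2s^3+3+L/2$. So each summand of $\Delta$ is at most
\[
22s^3\delta^2(2s^3+3+L/2)+25Ls^6\delta^2 .
\]
Hence $\Delta\le O((L+1)s^6/M)=O(1/s)$.
\end{proof}

If $F$ is tractable, sampling estimates every $T_{t,\sigma}$ within $1/(20M)$, with high probability, using $n^{O(1)}$ evaluations. Comparing the resulting estimate of $\Delta$ with $\frac12$ distinguishes the two cases. The argument is unchanged if each $\Phi^\beta_{t,\sigma}$ is first replaced by an equivalent specification.

\subsection{An ideal DL exists if and only if $\NP=\RP$}

\begin{theorem}[Existence of an ideal DL]\label{th:main}
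For the specifications of Section~\ref{sec:syntax}, the following are equivalent:
\begin{enumerate}
\item $\NP=\RP$;
\item there is an ideal semantics;
\item for some $\gamma>0$, there is an adequate, invariant and tractable semantics of curvature $O(n^{1/2-\gamma})$.
\end{enumerate}
Moreover, (3) implies (1) even if the semantics is defined only on specifications with binary gates, size $n^{O(1)}$ and depth $O(\log^2n)$.
\end{theorem}
\begin{proof}
Under (1), the mixture~\eqref{eq:mix} is tractable by Lemmas~\ref{lem:res} and~\ref{lem:pert}, and so it is ideal. Clearly (2) implies (3).

Assume (3). Take $A=2$, $H=\log_2k$ and $\kappa\ge\max(8,5/\gamma)$. Since $(2\kappa+3)(\frac12-\gamma)<\kappa-7$, the curvature is at most $s^{\kappa-7}$ for large $k$. The specifications of Lemma~\ref{lem:views} have size $n^{O(1)}$. They have depth $O(\log^2n)$ once wide gates are replaced by balanced trees. As $n=k^{O(1)}$, Lemma~\ref{lem:test} and (F1) give a bounded-error polynomial-time algorithm for 3-SAT.
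\end{proof}

On these same specifications, $F^{\rm lse}$ is tractable with curvature $O(\log^2n)$, by Lemma~\ref{lem:lattice}. So, if $\NP\ne\RP$, requiring invariance raises the curvature of efficient losses from polylogarithmic to nearly $\sqrt n$.

\subsection{The price grows with alternation}

Expanding a fixed first-order sentence over a growing finite domain gives let-free specifications of bounded alternation depth. For bounded depth the price is smaller.

\begin{theorem}[Bounded alternation]\label{th:alt}
Consider let-free specifications of alternation depth at most $d$.
\begin{enumerate}
\item There is a tight, entailment-preserving, shadow-lifting and tractable semantics of curvature $O_d(\log^{2d}N)$.
\item Assume rETH. There are absolute constants $c>0$ and $d_0$ such that, for every $d\ge d_0$, no adequate, invariant and tractable semantics on this class has curvature $O(\log^{cd}N)$.
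\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is contained in Lemma~\ref{lem:pert}. For Part 2, take $H=3$ and $A=k^{1/3}$. Every path of $\Phi^\beta_{t,\sigma}$ then has $O(1)$ wide gates, separated by binary circuits of depth $O(\log n)=O(\kappa\log k)$.

Unfold these binary circuits and cut them into layers of height $\lfloor\frac13\log_2k\rfloor$. Each piece has at most $k^{1/3}$ inputs. Replace it by its positive disjunctive normal form. The result has alternation depth at most $c_1\kappa$, for an absolute constant $c_1$, and fan-in $n^{O(k^{2/3})}$. For fixed $\kappa$, it therefore unfolds to a let-free specification of size $N=2^{O(k^{2/3}\log k)}$, in time of the same form.

Given $d\ge d_0=16c_1$, set $\kappa=\lfloor d/c_1\rfloor\ge16$ and $c=1/(4c_1)$. Then $cd\le\kappa/2<\kappa-7$. Since $\log N\le s$ for large $k$, curvature $O(\log^{cd}N)$ is eventually at most $s^{\kappa-7}$. Lemma~\ref{lem:test} and (F1) now solve 3-SAT in randomised time $2^{o(k)}$.
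\end{proof}

Table~\ref{tab:summary} collects the properties of the five semantics.

\begin{table}[ht]
\centering\small
\caption{Logical, geometric and computational properties. All five semantics are tight. Columns marked * refer to let-free specifications.}
\label{tab:summary}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Properties:}&G\"odel&$F^{\rm lse}$*&$F^{\rm can}$*&$F^{\rm pert}$&$F^{\rm mix}$\\\hline\hline
Lattice laws&yes&no&yes&yes&yes\\\hline
Distributivity&yes&no&no&yes&yes\\\hline\hline
Shadow-lifting&no&yes&yes&yes&yes\\\hline
Curvature&$\infty$&$O(\log N)$&$O(\log N)$&$O(\sqrt n\log n)$&$O(\log n)$\\\hline\hline
Tractable&yes&yes&yes&yes&iff $\NP=\RP$\\\hline
\end{tabular}
\end{table}

\section{Conclusions, Related and Future Work}

\paragraph{Conclusions.}
For finite positive specifications, the conflict between logical laws and good gradients is computational. An adequate semantics can have any two of invariance, tractability and polylogarithmic curvature on the specifications of Theorem~\ref{th:main} of depth $O(\log^2n)$. It can have all three only if $\NP=\RP$. The lower bounds are worst-case statements, and the hard specifications are far larger than those used in current practice.

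\paragraph{Differentiable logics.}
The question comes from~\cite{ldl}. Affeldt et al.~\cite{affeldt} formalise the algebraic and analytic properties of existing DLs. QLL~\cite{qll} gives up idempotence to obtain differentiable additive connectives with a proof theory. Our results give a reason for weakening the logic that applies even to non-compositional translations. The semantic loss~\cite{xu} is an earlier example of a loss that depends only on the meaning of a formula. Evaluating it exactly amounts to weighted model counting.

\paragraph{Smoothing.}
Logarithmic lower bounds for smoothing a single maximum appear in~\cite{epasto,grimmer}. Smooth approximations of general Lipschitz functions, without efficiency guarantees, are constructed in~\cite{ll,johanis}. The closest lower bound is due to Kornowski and Shamir~\cite{ks}. They show that the square-root dependence of randomised smoothing on the dimension is essentially optimal in the Euclidean norm, for translation-invariant algorithms that make local oracle queries. The idea of a chain of points, each unable to see the next step, is theirs. In our setting the algorithm reads the whole specification, and the hard functions must be expressed by $\min$ and $\max$ alone.

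\paragraph{Positive circuits and decoding.}
Appendix~\ref{app:views} borrows three ideas. Simulating negation inside a narrow window is an approximate form of Berkowitz's technique for slice functions (see~\cite{wegener}). Bounding Hadamard lists and pruning partial candidates are familiar from Goldreich--Levin decoding~\cite{gl,km}. Naming candidates by their residues is Karp--Rabin fingerprinting~\cite{kr}.

\paragraph{Future work.}
We do not know whether Theorem~\ref{th:main} holds for let-free specifications, where our lower bound uses rETH. The best constant in the exponent of Theorem~\ref{th:alt} is also open. Our constructions do not cover infinite quantifiers, and extending the resistance semantics to them is a natural next step.

\appendix

\section{Proofs for the Loss Function Semantics}

\subsection{Proof of Lemma~\ref{lem:res}}
\label{app:res}

\textbf{Accuracy.} Let $g=G_\varphi(\x)$. By~\eqref{eq:level}, the assignment $\{i:x_i\ge g\}$ satisfies $\varphi$, so $R_\varphi(\x)\le ne^{-g}$. The assignment $\{i:x_i>g\}$ does not, so every satisfying assignment contains an atom with $x_i\le g$. Hence $\sum_{i:x_i\le g}u_i\ge1$ on $K_\varphi$. By Cauchy--Schwarz, $R_\varphi(\x)\ge e^{-g}/n$.

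\textbf{Curvature.} Write $r_i=e^{-x_i}$ and $R=R_\varphi(\x)$, and let $u$ be the minimiser. Then $\pi_i=r_iu_i^2/R$ is a probability vector. Using $u$ as a candidate at $\x+\h$ gives $R_\varphi(\x+\h)\le R\sum_i\pi_ie^{-h_i}$.

Conversely, optimality of $u$ gives $\sum_ir_iu_iv_i\ge R$ for every $v\in K_\varphi$. By Cauchy--Schwarz,
\[
R^2\le\Bigl(\sum_ir_ie^{-h_i}v_i^2\Bigr)\Bigl(R\sum_i\pi_ie^{h_i}\Bigr).
\]
Minimising over $v$ and taking logarithms, we obtain
\[
-\log\sum_i\pi_ie^{-h_i}\le E_\varphi(\x+\h)-E_\varphi(\x)\le\log\sum_i\pi_ie^{h_i}.
\]
By Hoeffding's lemma, both outer expressions are within $\|\h\|^2/2$ of $\langle\pi,\h\rangle$. So $E_\varphi$ is differentiable, with gradient $\pi$ and curvature at most $1$. The bounds for $F^{\rm res}$ follow by scaling.

\textbf{Entailment.} If $\varphi\vdash\psi$, then $K_\varphi\subseteq K_\psi$, and so $R_\varphi\ge R_\psi$.

\textbf{Tractability.} Replacing $K_\varphi$ by $(K_\varphi+\R_{\ge0}^n)\cap[0,2]^n$ does not change the minimum. This body contains $[1,2]^n$. Membership of a rational point is in $\NP$: by Carath\'eodory's theorem, it suffices to guess $n+1$ satisfying assignments and solve a linear program. At $\x/\theta$, the coefficients and the minimum lie between $e^{-\|\x\|/\theta}/n$ and $ne^{\|\x\|/\theta}$. So polynomially many bits of accuracy suffice in (F2). If $\NP=\RP$, the membership queries can be answered in randomised polynomial time with negligible error. \qed

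\subsection{Proof of Lemma~\ref{lem:pert}}
\label{app:pert}

We have $\Pr[\|\xi\|\ge y]\le2ne^{-y}$, and hence $\E\|\xi\|\le\log(2n)+1$. As $G_\varphi$ is $1$-Lipschitz, this gives tightness, and tractability by sampling. Entailment is preserved because of~\eqref{eq:level}.

Put $\Psi(\x)=\E\,G_\varphi(\x+\xi)$. The curvature of $F^{\rm pert}_\varphi$ is that of $\Psi$ multiplied by $1/\theta=O(\log n)$. The logistic density $\varrho$ satisfies $|\varrho'|\le\varrho$ and $|\varrho''|\le\varrho$. Below, $\partial_\h$ is the derivative in a direction with $\|\h\|\le1$.

\textbf{Shadow-lifting.} Almost everywhere, $\nabla G_\varphi$ is a coordinate vector, and $\partial_i\Psi(\x)$ is the probability that at $\x+\xi$ it is the $i$th one. Suppose that flipping $b_i$ changes the value of $\varphi$ at $b$. Then $G_\varphi(y)=y_i$ on the open set where $|y_i|<1$ and $b_jy_j>1$ for all $j\ne i$. So this probability is positive.

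\textbf{General bound.} Differentiating $G_\varphi$ once and the density once gives
\[
\partial_\h^2\Psi(\x)=-\E\Bigl[\langle\nabla G_\varphi(\x+\xi),\h\rangle\sum_jh_j\frac{\varrho'(\xi_j)}{\varrho(\xi_j)}\Bigr].
\]
The first factor is bounded by $1$. The summands are independent, centred and bounded by $1$. So $|\partial_\h^2\Psi|\le\sqrt n$.

\textbf{Bounded alternation.} Let $\Psi_\tau(\x)=\Pr[G_\varphi(\x+\xi)>\tau]$, so that $\Psi=\int(\Psi_\tau-\mathbf 1_{\tau<0})\,d\tau$. By~\eqref{eq:level}, $\Psi_\tau(\x)=f(p)$, where $p_i=1/(1+e^{\tau-x_i})$ and the multilinear polynomial $f(p)$ is the probability that $\varphi$ holds when the atoms are independently true with probabilities $p_i$. The first two derivatives of $p_i$ in $x_i$ are bounded by $m_i=\min(p_i,1-p_i)$.

Following~\cite{chhl}, leave each atom $i$ free with probability $2m_i$, and otherwise fix it to its likelier value. Call the resulting $0/1$-valued function $\varphi'$. The expectation of its Fourier polynomial at $y$ is $f(p_1+m_1y_1,\dots,p_n+m_ny_n)$. Comparing coefficients gives
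\[
m_i\partial_if(p)=\E\,\widehat{\varphi'}(\{i\}),\qquad m_im_j\partial_i\partial_jf(p)=\E\,\widehat{\varphi'}(\{i,j\})\quad(i\ne j).
\]
Restrictions do not increase size or depth. So the chain rule and (F3) give $|\partial_\h^2\Psi_\tau|=O_d(\log^{2d-2}N)$.

Differentiating the density instead gives, for $j=1,2$,
\[
|\partial_\h^j\Psi_\tau|\le n^j\min(\Psi_\tau,1-\Psi_\tau)\le2n^3e^{-|\tau-G_\varphi(\x)|}.
\]
This justifies differentiating under the integral. It also shows that the levels with $|\tau-G_\varphi(\x)|\ge4\log(2n)$ contribute $O(1)$. Hence $|\partial_\h^2\Psi|=O_d(\log n\,\log^{2d-2}N)$. The claim follows since $n\le N$. \qed

\section{Proof of Lemma~\ref{lem:views}}
\label{app:views}

We allow the constants true and false in circuits, and remove them at the end.

\subsection{Threshold tests}

An \emph{expression of slope $c$} is a tree of binary $\min$ and $\max$ operations, of depth $O(\log n)$, whose leaves are rational affine functions
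\[
c_0+\frac1q\sum_{B,i}c_{B,i}b_{B,i},\qquad|c_{B,i}|\le c,\qquad2^9M^3c_{B,i}\in\Z .
\]
Negating an expression preserves its slope. Since addition distributes over $\min$ and $\max$, the sum of two expressions is an expression, with the slopes and depths added. In particular, $\omega^\beta_t$ has slope $\lambda$, and $\psi$ has slope $\lambda+\frac12$.

\begin{lemma}\label{lem:threshold}
If $\zeta$ is an expression of slope $1$, then $[\mu+\zeta\ge\tau]$ and $[\mu+\zeta>\tau]$ have positive circuits of size $n^{O(1)}$ and binary depth $O(\log n)$. If each coefficient $c_{B,i}$ may depend on a control bit $e_{B,i}$, the same holds with negations on the control bits only.
\end{lemma}
\begin{proof}
Adding $\mu$ and comparing with $\tau$ turns $\min$ into $\wedge$ and $\max$ into $\vee$. So it suffices to treat a leaf. There the test compares a constant with the sum of the integers
\[
2^9M^3\bigl((1+c_{B,i})b_{B,i}+2\bigr)\in[0,2^{11}M^3].
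\]
Each is non-decreasing in $b_{B,i}$. Each of its unary digits is therefore a constant-size circuit in $b_{B,i}$ and $e_{B,i}$ that is positive in $b_{B,i}$. Sort all the digits by (F5), and read the appropriate output.
\end{proof}

\subsection{The code}

Choose independent random functions $g_1,\dots,g_{k+1}:\{0,1\}^k\to[q]$ as follows. Take the least $m=2\cdot3^l$ with $m\ge\max(k,\log_2q)$. Each $g_r$ evaluates a uniformly random polynomial of degree less than $q$ over the field of order $2^m$, and keeps $\log_2q$ bits. Its values at any $q$ distinct strings are independent and uniform. By (F5), it has Boolean circuits of size $n^{O(1)}$ and depth $O(\log n)$. We need the following property.
\begin{quote}
$(*)$ For all $\Lambda_1,\dots,\Lambda_{k+1}\subseteq[q]$ of size at most $q/4$, fewer than $q$ strings $z$ satisfy $g_r(z)\in\Lambda_r$ for every $r$.
\end{quote}
A union bound over sets of $q$ strings and over the lists shows that $(*)$ fails with probability at most $2^{kq}\,2^{q(k+1)}\,4^{-q(k+1)}=2^{-q}$. This is the only random choice. From now on we assume $(*)$.

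Identify the leaves of the $A$-ary tree with $[k]$. For a node $v$, let $I_v$ be the set of leaves below it, and let $z_v$ be $z$ with the bits outside $I_v$ set to zero. Identify the $s$ pairs $j=(v,r)$ with $\Z_s$, and put
\[
a_j(z)=g_r(z_v).
\]
Given lists $\Lambda=(\Lambda_j)_{j\in\Z_s}$, call $z$ \emph{listed} if $a_j(z)\in\Lambda_j$ for every $j$.

\subsection{Decoding without negation}

A \emph{register} on $I\subseteq[k]$ is a family of wires indexed by $I\times\{0,1\}$. We identify its value with the set of true wires. A string $z$ is represented by $\hat z=\{(i,z_i):i\in I\}$.

For a Boolean circuit $\Gamma(z)$, define a positive circuit $\Gamma^*$ on a register as follows. Push negations to the inputs, replace $z_i$ and $\neg z_i$ by the wires $(i,1)$ and $(i,0)$, and conjoin the condition that the register is non-empty. Then $\Gamma^*(\hat z)=\Gamma(z)$, and $\Gamma^*(\emptyset)$ is false.

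\begin{lemma}[Positive decoder]\label{lem:dec}
One can construct, in time $n^{O(A^2)}$, a positive circuit $\Dec$ with inputs $[a\in\Lambda_j]$ and an output register on $[k]$, such that whenever all lists have size at most $q/4$,
\[
\Dec(\Lambda)=\bigcup\{\hat z:z\text{ is listed and satisfies }\chi\}.
\]
Every path has $O(H)$ wide gates and $O(H\log n)$ other gates.
\end{lemma}
\begin{proof}
Read strings as integers below $2^k$. We define \emph{candidates} $Y_v$ and \emph{survivors} $Z_v$. At a leaf, $Y_v$ consists of the two strings supported on $I_v$. At a node with children $v_1,\dots,v_A$, put $Y_v=Z_{v_1}+\dots+Z_{v_A}$. The supports are disjoint, so no carries occur. In both cases,
\[
Z_v=\{z\in Y_v:g_r(z)\in\Lambda_{(v,r)}\text{ for all }r\}.
\]
The survivors at the root are the listed strings. By $(*)$, $|Z_v|<q$, and so $|Y_v|\le q^A$.

For a prime $p$, we build registers $U_{v,\rho}$ and $V_{v,\rho}$ on $I_v$, for every $\rho\in\Z_p$.
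\begin{itemize}
\item At a leaf, $U_{v,\rho}$ is the constant $\bigcup\{\hat z:z\in Y_v,\ z\equiv\rho\}$.
\item At an inner node, $U_{v,\rho}$ is the union of the sets $V_{v_1,\rho_1}\cup\dots\cup V_{v_A,\rho_A}$, over all tuples with $\rho_1+\dots+\rho_A=\rho$ for which all $A$ registers are non-empty.
\item $V_{v,\rho}$ equals $U_{v,\rho}$ if the following test succeeds, and is empty otherwise:
\[
\bigwedge_r\bigvee_{a\in[q]}\Bigl([g_r(\cdot)=a]^*(U_{v,\rho})\wedge[a\in\Lambda_{(v,r)}]\Bigr).
\]
In this test the bits outside $I_v$ are fixed to zero.
\end{itemize}
Let $O_p$ be the union of those root registers $V_{v,\rho}$ on which $\chi^*$ is true. All these operations are positive. Call $p$ \emph{good} if reduction modulo $p$ is injective on every $Y_v$. We claim:
\begin{enumerate}
\item[(a)] for every $p$ and $z\in Z_v$, we have $\hat z\subseteq V_{v,z\bmod p}$;
\item[(b)] for good $p$, $V_{v,\rho}$ is $\hat z$ if some $z\in Z_v$ has residue $\rho$, and is empty otherwise.
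\end{enumerate}
Both follow at $v$ once the corresponding statements hold for $U_{v,\rho}$ and $Y_v$. Indeed, the test is monotone, and on a register $\hat z$ with $z\in Y_v$ it decides whether $z\in Z_v$.

\textbf{Base Case.} At a leaf, the statements for $U_{v,\rho}$ hold by definition.

\textbf{Inductive Case.} Let $z\in Y_v$. By (a) for the children, the registers indexed by the residues of its $A$ parts contain those parts. So $\hat z\subseteq U_{v,z\bmod p}$. If $p$ is good, then by (b) for the children, the tuples of non-empty registers correspond exactly to the elements of $Y_v$. At most one of these elements has residue $\rho$. This proves the claims.

Thus every $O_p$ contains the required union, with equality for good $p$. There are at most $2k$ nodes, each with at most $q^{2A}$ pairs of candidates. The difference of two distinct candidates has fewer than $k$ prime divisors. So, for every admissible $\Lambda$, one of the first $2k^2q^{2A}$ primes is good. Let $\Dec$ be the intersection of the $O_p$ over these primes.

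The primes are at most $n^{O(A)}$, so there are $n^{O(A^2)}$ tuples of residues. Each level of the tree adds $O(1)$ wide gates and $O(\log n)$ other gates to a path. The same holds for the final stage.
\end{proof}

\subsection{Assembling the specification}

Fix $t$, $\sigma$ and $\beta$. Identify $[q]$ with bit strings of length $\log_2q$, and let $\Had(a,i)=(-1)^{\langle a,i\rangle}$. For $z\in\{0,1\}^k$, define
\[
e^\sigma(z)_{B,i}=\Had\bigl(a_{\ell_\sigma(B)}(z),i\bigr),\qquad\alpha(z)=e^\sigma(z)\beta-\sigma .
\]
The following functions of $b$ do not involve $z$:
\begin{gather*}
\nu=\mu+\omega^\beta_{t+|\sigma|}-\lambda/8,\qquad
u_{B,a}=\frac1q\sum_ib_{B,i}\sn(\beta_{B,i})\Had(a,i),\\
m_{j,a}=\max_{B:\,\ell_\sigma(B)=j}|u_{B,a}|,\qquad
\Lambda^\pm_j=\{a:m_{j,a}/2\pm\nu\ge2W\}.
\end{gather*}
Note that $\Base^\beta_{t+|\sigma|}=[\nu\ge0]$. Since $\cs$ is even and $\sn$ is odd, the quantities of Lemma~\ref{lem:glue} for $\alpha=\alpha(z)$ satisfy
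\begin{equation}\label{eq:view}
\omega^\sigma=\omega^\beta_{t+|\sigma|},\qquad D^\sigma=\min_jm_{j,a_j(z)}.
\end{equation}

\textbf{The lists.} Suppose $|\nu|\le W$. Every $a\in\Lambda^\pm_j$ then has $m_{j,a}\ge2W=\delta/16$. By Parseval's identity, $\sum_au_{B,a}^2\le1$ for each block. So $|\Lambda^\pm_j|\le256sM^2\le q/4$. Conversely, if $m_{j,a}>\delta/4=8W$, then $a$ lies in both $\Lambda^+_j$ and $\Lambda^-_j$.

\textbf{The circuit.} By Lemma~\ref{lem:threshold}, $[a\in\Lambda^+_j]$ has a positive circuit in the atoms. The test $[a\in\Lambda^-_j]$ is the negation of $[\nu-m_{j,a}/2>-2W]$, so it has a positive circuit in the negated atoms.

Let $\Gamma(b,z)=\Glue^{\alpha(z)}_t(b)$. In every leaf of $\psi$, the coefficient of $b_{B,i}$ depends on $z$ only through the bit $e^\sigma(z)_{B,i}$. That bit is computable in depth $O(\log n)$. By Lemma~\ref{lem:threshold}, $\Gamma$ has a circuit of polynomial size and depth $O(\log n)$ that is positive in the atoms. Apply the operation $*$ to the argument $z$, and set
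\[
\Yes=\Gamma^*\bigl(b,\Dec(\Lambda^+)\bigr),\qquad\No=(\neg\Gamma)^*\bigl(b,\Dec(\Lambda^-)\bigr).
\]
Then $\Yes$ is positive in the atoms, and $\No$ is positive in the negated atoms. By De Morgan's laws, $\neg\No$ is a positive circuit in the atoms. Define
\[
\Phi^\beta_{t,\sigma}=[\nu\ge W]\ \vee\ \Bigl([\nu\ge-W]\wedge\bigl(\Yes\vee([\nu\ge0]\wedge\neg\No)\bigr)\Bigr).
\]
This circuit is true at the all-true assignment and false at the all-false one, because there $\mu=\pm s^2$. So its constants can be eliminated, and it is a specification. The bounds on construction time and paths follow from Lemmas~\ref{lem:threshold} and~\ref{lem:dec}.

\textbf{Correctness when $\chi$ is unsatisfiable.} If $|\nu|\le W$, both decoders return $\emptyset$, so $\Yes$ and $\No$ are false. Hence $\Phi^\beta_{t,\sigma}=[\nu\ge0]$ there. If $|\nu|>W$, the same equality is immediate.

\textbf{Correctness when $\chi$ has a unique solution $w$.} Put $e^\sigma=e^\sigma(w)$ and $\Glue=\Glue^{\alpha(w)}_t$.

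\textbf{Case 1.} Suppose $\nu\ge W$ or $\nu<-W$. By Lemma~\ref{lem:glue} and~\eqref{eq:view}, $\mu+\psi-\lambda/8$ is within $W$ of $\nu$. So $\Glue=[\nu\ge0]=\Phi^\beta_{t,\sigma}$.

In the remaining cases $-W\le\nu<W$, so $\Phi^\beta_{t,\sigma}=\Yes\vee([\nu\ge0]\wedge\neg\No)$. Each decoder returns $\hat w$ or $\emptyset$. Therefore $\Yes$ implies $\Glue$, and $\No$ implies $\neg\Glue$.

\textbf{Case 2.} Suppose $D^\sigma\le\delta/4$. Then $\Glue=[\nu\ge0]$ by Lemma~\ref{lem:glue}. If this is true, then $\No$ is false and the circuit is true. If it is false, then $\Yes$ is false and the circuit is false.

\textbf{Case 3.} Suppose $D^\sigma>\delta/4$. By~\eqref{eq:view}, $w$ is listed in both $\Lambda^+$ and $\Lambda^-$. Both decoders return $\hat w$, so $\Yes=\Glue$ and $\No=\neg\Glue$. The circuit again equals $\Glue$. \qed

\end{document}
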